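# Certainty Equivalence without Exploration for Learning Polynomial Control Systems with $T^{1/2+o(1)}$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that greedy model-based reinforcement learning needs no exploration mechanism on a large class of nonlinear systems. The algorithm fits the dynamics by ridge regression, deploys the policy that is optimal for the fit, and refits at doubling times. For episodic polynomial systems with Gaussian noise and no spurious stationary policies, its regret over $T$ episodes is $\sqrt T e^{O(\sqrt{\log T})}$ for almost every perturbation of the ridge initialization. The exponent $1/2$ is optimal. We assume no persistence of excitation, identifiability, or rank condition. When spurious stationary policies exist, most deployed policies are still nearly stationary for the true cost. The proof is a volume argument. Missing information forces the least-squares update to expand volume, and a semialgebraic map of bounded degree cannot expand volume quickly for long.

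## 1 Introduction

The simplest way to control an unknown system is to estimate it and act as if the estimate were exact. This rule is called *certainty equivalence* (CE), or the greedy algorithm. Its classical weakness is that data collected under one policy identify the system only along that policy. A wrong model can therefore recommend a poor policy whose outcomes it predicts perfectly, and the learner may never leave it [1–4]. Algorithms with general regret guarantees avoid such self-confirming models by exploring deliberately.

It has remained unclear whether exploration can be omitted when self-confirming models are present. Existing analyses of CE for nonlinear systems either assume that the optimal policy excites every parameter or supply another policy that does [5]. We show that, for polynomial systems, it is enough to update the model infrequently and to start from a generic initialization.

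### 1.1 Related work

**Incomplete learning.** Borkar and Varaiya [1] identified the closed-loop identification problem for Markov chains. Lai and Robbins [2] proved that iterated least squares can converge to a wrong action. Related obstructions are known for linear-quadratic regulators (LQR) [3, 4] and for pricing [6, 7]. For finite structured bandits, the greedy algorithm succeeds exactly under a self-identifiability condition [8].

**Deliberate exploration.** In LQR, input noise of size $t^{-1/4}$ gives the optimal $\tilde O(\sqrt T)$ regret [9, 10]. For nonlinear systems that are linear in the unknown parameter, optimism gives $\tilde O(\sqrt T)$ regret [11], and experiment design gives sharp sample complexity [12]. No algorithm can improve on $\sqrt T$ in the worst case, even for a scalar quadratic loss [13].

**Learning without exploration.** Greedy algorithms work in contextual bandits with sufficiently diverse contexts [14, 15]. They have polylogarithmic regret in nonlinear control when the optimal policy is persistently exciting [5], and in LQR under the weaker condition of controller identifiability [16, 17]. Each of these hypotheses excludes harmful self-confirming models, at least locally. We allow them.

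**Comparison with [18].** The closest algorithm is the randomized CE of Faradonbeh, Tewari and Michailidis for LQR. They show that self-confirming models form a null set. They refit at geometrically spaced times and perturb every estimate by about $t^{-1/4}$. Nullity alone does not prevent convergence to that set, and their rate relies on the size of the perturbations. Our main algorithm perturbs only its initial condition, by an arbitrarily small amount, and our systems are nonlinear.

### 1.2 Contributions

We obtain three guarantees.

1. With no assumption on the landscape of the true cost, most policies chosen by CE are nearly stationary for that cost (Theorem 5.1).
2. Without spurious stationary policies, CE has regret $\sqrt T e^{O(\sqrt{\log T})}$ (Theorem 5.2). Given a warm start, this applies to every polynomial system with a unique nondegenerate optimal policy (Corollary 5.4).
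3. With logarithmically more updates, and $O(\log T)$ perturbations of size $T^{-K}$ for any fixed $K$, the regret is $\tilde O(\sqrt T)$ (Theorem 5.3).

Neither the batching nor the generic initialization can be dropped (Proposition 5.6).

The main new step is an identity that links the Jacobian of the least-squares update to the sensitivity of the optimal policy. We combine it with two older ideas. One is the Bayesian embedding of Sternby [19] and Kumar [20]. The other is the principle, used by Gromov [21] and Yomdin [22], that algebraic degree limits volume growth.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or spectral norm, $|v|_V^2=v^\top Vv$, and $\langle\theta\rangle=2+|\theta|$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a function of standard Gaussian variables.

### 2.1 Polynomial control systems

An episode run with policy parameter $a\in\mathbb R^q$ produces a trajectory $y\in\mathbb R^N$ and a cost $c(y,a)$, where

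$$y=f(y,a)+\Phi(y,a)\theta+w,\qquad w\sim\mathcal N(0,I_N).\tag{1}$$

The functions $f,\Phi,c$ are known. The true parameter $\theta_*\in\mathbb R^d$ is unknown, and the noise is independent across episodes.

**Assumption 2.1.** The functions $f,\Phi,c$ are polynomial. Row $i$ of $f$ and of $\Phi$ depends only on $a$ and $y_1,\dots,y_{i-1}$.

For example, let $y$ stack the states of the finite-horizon system

$$x_1=w_0,\qquad x_{h+1}=f_0(x_h,u_h)+\Phi_0(x_h,u_h)\theta+w_h,\qquad u_h=\mu_h(x_h,a),$$

with polynomial $f_0,\Phi_0,\mu_h$. This covers episodic LQR, bilinear systems, and polynomial plants under polynomial feedback. The case $N=1$ covers bandits with polynomial features and pricing with linear demand.

By forward substitution, (1) has a unique solution $y=Y(a,\theta,w)$, and $Y$ is polynomial. With $\Phi$ evaluated at $(Y,a)$, define the following polynomials in $(a,\theta,w)$:

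$$\chi=c(Y,a),\qquad \zeta=\Phi^\top w,\qquad g=\Phi^\top\Phi .$$

They are the cost, the score, and the Gram matrix of one episode. The expected cost is $J(a,\theta)=\mathbb E\chi$. Since row $i$ of $\Phi$ depends only on earlier noise coordinates,

$$\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^\top=\mathbb Eg\qquad\text{for all }(a,\theta).\tag{2}$$

### 2.2 Planning

A planner is a map $\pi:\mathbb R^d\to\mathbb R^q$ from models to policies. It is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Such a map is $C^1$ on an open set $\mathcal O$ whose complement is null. Wherever $J(\cdot,\theta)$ has a minimizer, one can be selected semialgebraically [23].

**Assumption 2.2.** The planner is semialgebraic, and $|\pi(\theta)|\le\langle\theta\rangle^\kappa$ for some $\kappa$. On an open set $\Theta\subseteq\mathbb R^d$,

$$\nabla_aJ(\pi(\theta),\theta)=0,\qquad \nabla_a^2J(\pi(\theta),\theta)\succeq0 .$$

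Moreover, $|D\pi(\theta)|\le\langle\theta\rangle^\kappa$ on $\Theta\cap\mathcal O$.

The planner may return local minimizers, jump between them, and use a fallback rule outside $\Theta$.

For $\theta\in\mathcal O$, define the following matrices at $(a,\theta)=(\pi(\theta),\theta)$:

$$\mathcal I(\theta)=\mathbb Eg,\qquad \mathcal H(\theta)=D\pi^\top J_{aa}\,D\pi .$$

The Fisher information $\mathcal I$ measures which model errors the greedy policy reveals. The model-task Hessian $\mathcal H$ [12] measures which errors degrade that policy. Differentiating the stationarity condition on $\Theta\cap\mathcal O$ gives

$$J_{a\theta}=-J_{aa}D\pi,\qquad \mathcal H=-J_{\theta a}D\pi\succeq0.\tag{3}$$

### 2.3 Online learning

If the learner uses $a^{(t)}$ in episode $t$, its regret is

$$R(T)=\sum_{t=1}^T\Big(J(a^{(t)},\theta_*)-\inf_aJ(a,\theta_*)\Big).$$

To pass from stationarity to regret, we exclude spurious stationary policies.

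**Assumption 2.3.** We have $\theta_*\in\Theta$, the policy $a_*=\pi(\theta_*)$ minimizes $J(\cdot,\theta_*)$, and

$$|\pi(\theta)-\pi(\theta')|\le(\langle\theta\rangle\langle\theta'\rangle)^\kappa\,|\nabla_aJ(\pi(\theta),\theta')|\qquad\text{for all }\theta,\theta'\in\Theta .$$

This is a condition on optimization with a known model. It says nothing about how informative the data are. It holds with $\Theta=\mathbb R^d$ when $J(\cdot,\theta)$ is uniformly strongly convex. It also holds with $\Theta=\mathbb R^d$ for finite-horizon LQR with time-varying gains and positive definite costs, by quadratic growth and gradient domination [24]. Corollary 5.4 verifies it near any unique nondegenerate optimum.

## 3 Online Learning Algorithm

### 3.1 Algorithm

The learner's state is the pair $s=(b,V)$ of least-squares statistics, where $V$ is symmetric positive definite. States lie in a space of dimension $d_s=d+d(d+1)/2$, with norm $|s|=|b|+|V|$. Let

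$$\mathcal U=\{(b,V):|b|\le1,\ 0\preceq V\preceq I\}.$$

> **Algorithm 1: Certainty equivalence with doubling batches**
>
> **Input:** $\theta_0\in\mathbb R^d$, $\lambda\ge1$, $\varepsilon\in(0,1]$.
>
> **Initialization:** $s_1=(\lambda\theta_0,\lambda I)+\varepsilon\xi$, with $\xi$ uniform on $\mathcal U$.
>
> **For** $k=1,2,\dots$:
> 1. Set $\hat\theta_k=V_k^{-1}b_k$ and $a_k=\pi(\hat\theta_k)$.
> 2. Run $n_k=2^{k-1}$ episodes with policy $a_k$.
> 3. Summing over these episodes, set $b_{k+1}=b_k+\sum\Phi^\top(y-f)$ and $V_{k+1}=V_k+\sum\Phi^\top\Phi$.

After initialization the algorithm is deterministic. For $\delta\in(0,1)$, put

$$L_t=\lambda+\log\frac{4t}{\varepsilon\delta}.$$

Throughout, $C$ denotes constants that depend only on $f,\Phi,c,\pi,\kappa$ and upper bounds on $|\theta_*|$ and $|\theta_0|$. They may change from line to line.

### 3.2 The batch update as a random map

For the analysis only, imagine that a batch of size $n$ is generated by a model drawn from $\mathcal N(V^{-1}b,V^{-1})$. Given $\omega=(\eta,w_1,\dots,w_n)\in\mathbb R^{d+nN}$, set

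$$\theta=V^{-1}b,\qquad a=\pi(\theta),\qquad \theta^\circ=\theta+V^{-1/2}\eta .$$

With $g_i,\zeta_i$ evaluated at $(a,\theta^\circ,w_i)$, the next state is

$$F(s;\omega)=\Big(b+\sum_{i=1}^n(g_i\theta^\circ+\zeta_i),\ \ V+\sum_{i=1}^ng_i\Big).\tag{4}$$

For $\theta\in\mathcal O$, define the Jacobian determinant and the *expansion factor*

$$P(s;\omega)=\det D_sF(s;\omega),\qquad \Gamma(s,n)=\|P(s;\cdot)\|_2 .$$

Along a run, we write $\Gamma_k=\Gamma(s_k,n_k)$.

## 4 Expansion and Concentration Properties

### 4.1 Missing information forces expansion

Let $D\zeta$ be the derivative of $\theta\mapsto\zeta(\pi(\theta),\theta,w)$ with $w$ fixed. Define the row vector $D\chi$ in the same way.

**Lemma 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and $V^{-1}b\in\mathcal O$. For every $n\ge1$, the function $P(s;\cdot)$ is a polynomial of degree at most $C$, and $\Gamma(s,n)\ge1/C$. At $\eta=0$,*

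$$P(s;\omega)=\frac{\det\big(V+\sum_{i=1}^n(g_i+D\zeta_i)\big)}{\det V}.\tag{5}$$

The proof is in Appendix A.1. The matrices $D\zeta_i$ are centered, so their sum fluctuates at scale $\sqrt n$. Up to terms controlled by $\mathcal I$, the covariance of $D\zeta$ with the episode's cost is $-\mathcal H$. Thus the fluctuations cannot vanish in a direction that matters for control but is not observed.

**Proposition 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, $V\succeq I$, and $\theta=V^{-1}b\in\Theta\cap\mathcal O$. Then*

$$\sqrt n\,\mathcal H(\theta)+n\,\mathcal I(\theta)\preceq\langle\theta\rangle^C\,\Gamma(s,n)\,V .$$

The proof is in Appendix A.2. When $\Gamma$ is moderate, the Gram matrix already contains information of order $\sqrt n$ in every direction relevant to control.

### 4.2 Bounding the total expansion

Increasing $n$ changes the coefficients of (4), but not its degree. A composition of $m$ updates therefore folds the state space at most $e^{Cm}$ times. This limits how much it can expand volume.

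**Proposition 4.3.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\ell\ge1$. Let $s_1$ be independent of the noise, with density at most $e^\ell$ and with $V_1\succeq I$. Run $m$ batches of arbitrary deterministic sizes on the true system. Then $\hat\theta_k\in\mathcal O$ almost surely for each $k$. Moreover, the probability that*

$$|\hat\theta_1-\theta_*|_{V_1}^2\le\ell,\qquad |s_{m+1}|\le e^\ell,\qquad \sum_{k=1}^m\log(1+\Gamma_k)>C(m+\ell)\tag{6}$$

*all hold is at most $e^{-\ell}$.*

The proof is in Appendix A.3.

### 4.3 Concentration of the estimates and policy gradients

The next lemma requires no smallness of the model error. This matters because some parameters may never be identified.

**Lemma 4.4.** *Suppose Assumptions 2.1 and 2.2 hold. For $\theta\in\Theta\cap\mathcal O$ and every $\theta'\in\mathbb R^d$,*

$$|\nabla_aJ(\pi(\theta),\theta')|^2\le(\langle\theta\rangle\langle\theta'\rangle)^C\,|\theta'-\theta|^2_{\mathcal H(\theta)+\mathcal I(\theta)} .$$

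We also need a standard confidence bound.

**Lemma 4.5.** *Suppose Assumptions 2.1 and 2.2 hold. Consider any batch sizes, and allow independent perturbations of the state whose running total, including the initial one, stays in $\mathcal U$. With probability at least $1-\delta/2$, for every $t\ge1$, every state computed from at most $t$ episodes satisfies*

$$|\hat\theta-\theta_*|_V^2\le CL_t,\qquad |s|\le e^{CL_t},\qquad |\hat\theta-\theta_*|\le|\theta_0-\theta_*|+C\sqrt{\frac{\log(4t/\delta)}{\lambda}} .$$

These lemmas are proved in Appendices A.4 and A.5.

## 5 Regret Bound

We begin with a result that does not use Assumption 2.3.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, Algorithm 1 has the following property for all $m\ge1$ and $x>0$, where $L=L_{2^m}$. At most $CL/x$ batches $k\le m$ satisfy both $\hat\theta_k\in\Theta$ and*

$$|\nabla_aJ(a_k,\theta_*)|^2>e^xL^Cn_k^{-1/2}.$$

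*In particular, almost surely, if $\hat\theta_k\in\Theta$ for all large $k$ and $a_k$ converges, then its limit is stationary for the true cost.*

Under Assumption 2.3, a single batch with moderate expansion controls all later policies. This gives the main result.

**Theorem 5.2.** *Suppose Assumptions 2.1–2.3 hold. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\sqrt T\,\exp\big(C\sqrt{L_T}\big)$$

*for every $T$ such that the estimates used in the first $T$ episodes lie in $\Theta$.*

When $\Theta=\mathbb R^d$, the last condition is void. Fubini's theorem then removes the randomization: for almost every fixed $\xi\in\mathcal U$, the resulting deterministic algorithm has $R(T)=O(\sqrt Te^{C\sqrt{\log T}})$ almost surely.

The subpolynomial factor becomes polylogarithmic if the perturbation is occasionally renewed. Given $T$, define the *staged variant* as follows. Start from $(\lambda\theta_0,\lambda I)$. At the beginning of stage $j=1,2,\dots$, add $\varepsilon2^{-j}\xi_j$ to the state, with $\xi_j$ independent and uniform on $\mathcal U$. Then run $\lceil L_T\rceil$ greedy batches of size $2^{j-1}$.

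**Theorem 5.3.** *Suppose Assumptions 2.1–2.3 hold. With probability at least $1-\delta$, if the estimates used in the first $T$ episodes lie in $\Theta$, the staged variant satisfies*

$$R(T)\le L_T^C\sqrt T .$$

The dependence on $1/\varepsilon$ is polylogarithmic. For example, $\varepsilon=T^{-100}$ gives $\tilde O(\sqrt T)$ regret.

**Corollary 5.4.** *Suppose Assumption 2.1 holds and $J(\cdot,\theta_*)$ has a unique minimizer, with positive definite Hessian. Let $\pi$ be a semialgebraic planner of polynomial growth that returns a global minimizer for $\theta$ near $\theta_*$. There are $r,C>0$ such that, if $|\theta_0-\theta_*|\le r$ and $\lambda=C\log(4T/\delta)$, the bounds of Theorems 5.2 and 5.3 each hold at horizon $T$ with probability at least $1-\delta$, with no condition on the estimates.*

**Remark 5.5.** Suppose in addition that $\mathcal H\preceq C\mathcal I$ on $\Theta\cap\mathcal O$. This is a uniform nonlinear form of controller identifiability, an extension suggested in [17]. The factor $\sqrt T$ can then be deleted from both regret bounds, without changing either algorithm.

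These statements are proved in Appendices A.6 and A.7. Finally, a scalar example shows why both features of Algorithm 1 are needed. Its second part is an instance of classical incomplete learning [2, 7].

**Proposition 5.6.** *Let $y=\frac12a^2-\theta a+w$, $c(y,a)=y$, $\pi(\theta)=\theta$, $\theta_*=1$, and $\theta_0=0$. Assumptions 2.1–2.3 hold with $\Theta=\mathbb R$.*

1. *If $\varepsilon\le2^{-m^2-2}$, then with probability at least $1/2$, Algorithm 1 has $R(T)\ge T/8$ for all $T<2^m$.*
2. *There are $\lambda\ge1$ and $\varepsilon>0$ such that, if all batch sizes are changed to one, then with probability at least $1/2$, $R(T)\ge T/8$ for all $T$.*

The proof is in Appendix A.8. By the first part, the dependence $\exp(C\sqrt{\log(1/\varepsilon)})$ in Theorem 5.2 is sharp up to the constant.

## 6 Concluding Remarks

For polynomial systems, self-confirming models do not prevent batched CE from attaining the optimal regret exponent. Remaining near such a model at a nonstationary policy would require more volume expansion than the update can sustain.

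The analysis has several limits. It uses episodic resets, Gaussian noise, and dynamics that are linear in the unknown parameter. Its constants depend on the degree of $Y$, which can grow exponentially with the episode length. Without Assumption 2.3, we prove stationarity and do not claim global optimality. We also do not know whether Algorithm 1 itself has $\tilde O(\sqrt T)$ regret for fixed $\varepsilon$ and $\delta$ throughout this class.

## A Proofs

We repeatedly use that all norms are equivalent on polynomials of bounded degree in a bounded number of variables.

### A.1 Proof of Lemma 4.1

The entries of $D_sF$ are polynomials in $\omega$ whose degrees are bounded independently of $n$. The same is therefore true of $P$.

At $\eta=0$, we have $F(s)=s+\Psi(\vartheta(s))$, where

$$\vartheta(s)=V^{-1}b,\qquad \Psi(\theta)=\big(G(\theta)\theta+Z(\theta),\,G(\theta)\big).$$

Here $G(\theta)=\sum_ig(\pi(\theta),\theta,w_i)$ and $Z(\theta)=\sum_i\zeta(\pi(\theta),\theta,w_i)$. Since $D\vartheta[\dot b,\dot V]=V^{-1}(\dot b-\dot V\theta)$,

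$$D\vartheta\,D\Psi[v]=V^{-1}\big(DG[v]\theta+Gv+DZ\,v-DG[v]\theta\big)=V^{-1}(G+DZ)v .$$

The identity $\det(I+AB)=\det(I+BA)$ gives (5).

For the lower bound, define

$$\bar V=V+n\mathcal I,\qquad \rho=\frac{\det\bar V}{\det V}\ge1,\qquad X=g+D\zeta-\mathcal I,\qquad \tau=\operatorname{tr}(\bar V^{-1}X).$$

Differentiating $\mathbb E\zeta=0$ shows that $\mathbb EX=0$. We can thus write

$$\bar V^{-1}X=\sum_{j=1}^rh_j(w)A_j,$$

where the $A_j$ are deterministic matrices and $h_1,\dots,h_r$ are the nonconstant orthonormal Hermite polynomials on $\mathbb R^N$ up to a fixed degree. Put $S_j=n^{-1/2}\sum_ih_j(w_i)$. Then (5) becomes

$$P|_{\eta=0}=\rho\,Q(S),\qquad Q(z)=\det\Big(I+\sqrt n\sum_jz_jA_j\Big).$$

The polynomial $Q$ has degree at most $d$ and constant coefficient one. Its vector of linear coefficients has norm $\sqrt n\|\tau\|_2$.

The law of $S$ does not depend on $s$, and its moments converge to those of $\mathcal N(0,I_r)$ as $n\to\infty$. Under the Gaussian law, the Gram matrix of the monomials of degree at most $d$ is positive definite. Hence there is a constant $n_0$ such that, for $n\ge n_0$, the norm $\|Q(S)\|_2$ is at least $1/C$ times the coefficient norm of $Q$.

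For fixed $w_1,\dots,w_n$, norm equivalence in $\eta$ gives $\mathbb E_\eta P^2\ge(P|_{\eta=0})^2/C$. Consequently,

$$\Gamma(s,n)\ge C^{-1}\rho\,\big(1+\sqrt n\|\tau\|_2\big)\qquad(n\ge n_0).\tag{A.1}$$

If $n<n_0$, then $P$ has a bounded number of variables, so $\Gamma\ge|P(s;0)|/C$. At $w_i=0$ we have $D\zeta_i=0$, and (5) gives $P(s;0)\ge1$. ∎

### A.2 Proof of Proposition 4.2

For $n<n_0$, the claim follows from $|\mathcal H|+|\mathcal I|\le\langle\theta\rangle^C$, $V\succeq I$, and $\Gamma\ge1/C$. Assume $n\ge n_0$.

The map $w\mapsto Y$ is triangular with unit Jacobian. The density of $y$ is therefore a fixed multiple of $\exp(-\frac12|y-f-\Phi\theta|^2)$. Differentiating it in $\theta$ gives, for all $(a,\theta)$,

$$\nabla_\theta J=\mathbb E[\chi\zeta],\qquad J_{\theta\theta}=\mathbb E[\chi(\zeta\zeta^\top-g)].\tag{A.2}$$

The interchange of derivative and integral follows from Fubini's theorem along line segments, since the absolute moments involved are locally bounded.

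Differentiate the first identity along $\theta\mapsto(\pi(\theta),\theta)$, holding $w$ fixed. By (3),

$$J_{\theta\theta}-\mathcal H=\mathbb E[\chi\,D\zeta]+\mathbb E[\zeta\,D\chi].$$

Substituting the second identity in (A.2) yields

$$\mathcal H=-\mathbb E[\chi X]+\mathbb E[\chi(\zeta\zeta^\top-\mathcal I)]-\mathbb E[\zeta\,D\chi].\tag{A.3}$$

We multiply by $\bar V^{-1}$ and take traces. Assumption 2.2 gives $\|\chi\|_2+\|D\chi\|_2\le\langle\theta\rangle^C$. By (2) and norm equivalence,

$$\mathbb E|\bar V^{-1/2}\zeta|^2=\operatorname{tr}(\bar V^{-1}\mathcal I)\le d/n,\qquad \mathbb E|\bar V^{-1/2}\zeta|^4\le C/n^2 .$$

Applying Cauchy–Schwarz to each term of (A.3), and using $\bar V\succeq I$ in the last one, we obtain

$$\operatorname{tr}(\bar V^{-1}\mathcal H)\le\langle\theta\rangle^C\big(\|\tau\|_2+n^{-1}+n^{-1/2}\big).$$

Since $\mathcal H\succeq0$, we have $\mathcal H\preceq\operatorname{tr}(\bar V^{-1}\mathcal H)\bar V$. The eigenvalues of $V^{-1/2}\bar VV^{-1/2}$ are at least one and have product $\rho$, so $n\mathcal I\preceq\bar V\preceq\rho V$. Therefore

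$$\sqrt n\,\mathcal H+n\,\mathcal I\preceq\langle\theta\rangle^C\rho\,\big(1+\sqrt n\|\tau\|_2\big)V .$$

Inequality (A.1) completes the proof. ∎

### A.3 Proof of Proposition 4.3

**Step 1: A reference law.** Let $\mathbb P$ be the law of the run under $\theta_*$. Let $\mathbb Q$ be its law when, given $s_1$, the system parameter is drawn from $\mathcal N(\hat\theta_1,V_1^{-1})$.

Under $\mathbb Q$, the posterior before batch $k$ is $\mathcal N(\hat\theta_k,V_k^{-1})$. The state sequence can thus be realized as

$$s_{k+1}=F(s_k;\omega_k),$$

where the $\omega_k$ are standard Gaussian and independent of each other and of $s_1$. Write $P_k=P(s_k;\omega_k)$.

By Bayes' rule, $d\mathbb P/d\mathbb Q$ is the final posterior density at $\theta_*$ divided by the prior density at $\theta_*$. Hence

$$\frac{d\mathbb P}{d\mathbb Q}\le\Big(\frac{\det V_{m+1}}{\det V_1}\Big)^{1/2}\exp\Big(\tfrac12|\hat\theta_1-\theta_*|^2_{V_1}\Big).\tag{A.4}$$

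**Step 2: Regularity.** Suppose $s_k$ has a density under $\mathbb Q$. Then $\hat\theta_k\in\mathcal O$ almost surely. By Lemma 4.1, $P(s_k;\cdot)$ is a nonzero polynomial, so $P_k\ne0$ almost surely.

Thus $F(\cdot;\omega_k)$ is almost surely a local diffeomorphism at $s_k$. Preimages of null sets under local diffeomorphisms are null, so $s_{k+1}$ also has a density. Induction and $\mathbb P\ll\mathbb Q$ prove the first assertion.

**Step 3: Counting preimages.** Fix $\omega_1,\dots,\omega_m$. Let $\mathcal D$ be the open set of initial states for which $\hat\theta_k\in\mathcal O$ and $P_k\ne0$ for all $k\le m$. On $\mathcal D$, the map $s_1\mapsto s_{m+1}$ is $C^1$, with Jacobian determinant $\prod_kP_k$. We claim that each value has at most $e^{Cm}$ preimages in $\mathcal D$.

Fix $s_{m+1}$. Treat $s_k,\hat\theta_k,a_k$ and symmetric matrices $W_k$, for $k\le m$, as unknowns. Impose

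$$V_k\succ0,\qquad W_k\succ0,\qquad W_kV_kW_k=I,\qquad V_k\hat\theta_k=b_k,\qquad(\hat\theta_k,a_k)\in\operatorname{graph}\pi,$$

together with (4), in which $\theta^\circ=\hat\theta_k+W_k\eta_k$.

These conditions are determined by the signs of at most $Cm$ polynomials, of degree at most $C$, in at most $Cm$ variables. The batch sizes and the noise affect only the coefficients.

A solution is determined by $s_1$. By the inverse function theorem, a solution with $s_1\in\mathcal D$ is isolated. It is therefore a connected component of its sign cell, and Lemma B.1 proves the claim.

**Step 4: Volume.** By the area formula and Step 3,

$$\int_{\mathcal D}\mathbf 1\{|s_{m+1}|\le e^\ell\}\prod_k|P_k|\,ds_1\le e^{Cm}\operatorname{vol}\{|s|\le e^\ell\}\le e^{C(m+\ell)}.$$

Use the density bound on $s_1$, average over the $\omega_k$, and apply Markov's inequality. For every $u>0$,

$$\mathbb Q\Big(|s_{m+1}|\le e^\ell,\ \sum_k\log|P_k|>C(m+\ell)+u\Big)\le e^{-u}.\tag{A.5}$$

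**Step 5: Comparing $P_k$ with $\Gamma_k$.** Let $p\ge1$ bound the degree in Lemma 4.1. Integrating the tail bound of Lemma B.2 gives

$$\mathbb E_{\mathbb Q}\big[(\Gamma_k/|P_k|)^{1/(2p)}\,\big|\,s_1,\omega_1,\dots,\omega_{k-1}\big]\le1+\int_1^\infty C_0p\,z^{-2}\,dz\le C .$$

By iterated conditioning and Markov's inequality,

$$\mathbb Q\Big(\sum_k\log\frac{\Gamma_k}{|P_k|}>C(m+u)\Big)\le e^{-u}.\tag{A.6}$$

**Step 6: Returning to the true system.** Since $\Gamma_k\ge1/C$, we have $\log(1+\Gamma_k)\le\log\Gamma_k+C$. Choose $u=1+(d+3)\ell/2$. For a sufficiently large constant in (6), the bounds (A.5) and (A.6) show that this event has $\mathbb Q$-probability at most $2e^{-u}$.

On the same event, (A.4) is at most $e^{(d+1)\ell/2}$. Its $\mathbb P$-probability is therefore at most $e^{-\ell}$. ∎

### A.4 Proof of Lemma 4.4

Put $a=\pi(\theta)$, $\Delta=\theta'-\theta$, and $\theta_z=\theta+z\Delta$ for $z\in[0,1]$. Let $K$ denote quantities bounded by $(\langle\theta\rangle\langle\theta'\rangle)^C$. Since $\nabla_aJ(a,\theta)=0$, Taylor's formula gives

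$$\nabla_aJ(a,\theta')=J_{a\theta}(a,\theta)\Delta+\int_0^1(1-z)\,\nabla_a\big(\Delta^\top J_{\theta\theta}(a,\theta_z)\Delta\big)\,dz .$$

By (3) and $J_{aa}\succeq0$, the first term satisfies

$$|J_{a\theta}\Delta|^2\le|J_{aa}|\,\Delta^\top\mathcal H\Delta\le K|\Delta|_{\mathcal H}^2 .$$

For the remainder, let $v_z(w)=\Phi(Y(a,\theta_z,w),a)\Delta$. By (A.2),

$$\Delta^\top J_{\theta\theta}(a,\theta_z)\Delta=\mathbb E\big[\chi\,\big((v_z^\top w)^2-|v_z|^2\big)\big].$$

After one differentiation in $a$, every term retains an undifferentiated factor $v_z$. The other factors are polynomials in $w$ with coefficients at most $K$. The derivative thus has norm at most $K\|v_z\|_2$.

Uniqueness in (1) gives $Y(a,\theta_z,w)=Y(a,\theta,w+zv_z(w))$. Hence

$$v_z(w)=v_0\big(w+zv_z(w)\big).$$

The inner polynomial has coefficients at most $K$. By norm equivalence, the coefficients of $v_0$ are at most $C\|v_0\|_2$. It follows that $\|v_z\|_2\le K\|v_0\|_2=K|\Delta|_{\mathcal I}$. ∎

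### A.5 Proof of Lemma 4.5

After $t$ episodes, let $V_t^0=\lambda I+\sum\Phi^\top\Phi$ and $M_t=\sum\Phi^\top w$. Define the nondecreasing sequence

$$\Lambda_t=\log\det(V_t^0/\lambda)+2\log(4/\delta).$$

Treat each coordinate of each episode as one observation. By Lemma B.3, with probability at least $1-\delta/4$, we have $|M_t|^2_{(V_t^0)^{-1}}\le\Lambda_t$ for all $t$. With probability at least $1-\delta/4$, the noise of every episode $t$ has squared norm at most $C\log(4t/\delta)$. We work on both events.

If $(\tilde b,\tilde V)\in\mathcal U$ is the accumulated perturbation, then $V=V_t^0+\tilde V$ and

$$V(\hat\theta-\theta_*)=\lambda(\theta_0-\theta_*)+\tilde b-\tilde V\theta_*+M_t .$$

Since $V\succeq V_t^0\succeq\lambda I$,

$$|\hat\theta-\theta_*|_V\le\sqrt\lambda\,|\theta_0-\theta_*|+C+\sqrt{\Lambda_t},\qquad |\hat\theta-\theta_*|\le|\theta_0-\theta_*|+\frac{C+\sqrt{\Lambda_t}}{\sqrt\lambda}.$$

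The maps $\pi,Y,\Phi$ have polynomial growth. Every feature matrix in the first $t$ episodes therefore has norm at most $(\Lambda_t+\log(4t/\delta))^C$. Substituting this in the definition of $\Lambda_t$ gives

$$\Lambda_t\le C\log(4t/\delta)+C\log\Lambda_t,$$

so $\Lambda_t\le C\log(4t/\delta)$. The three claims follow, using $|V|\le\lambda e^{\Lambda_t}+1$ and $b=V\hat\theta$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

For each $m$, apply Proposition 4.3 with $\ell=CL_{2^m}$. The initial density is $\varepsilon^{-d_s}/\operatorname{vol}\mathcal U\le e^\ell$, and Lemma 4.5 supplies the first two conditions in (6). For large $C$, the failure probabilities $e^{-\ell}$ sum to at most $\delta/2$. Thus, with probability at least $1-\delta$, the conclusions of Lemma 4.5 hold and

$$\sum_{k\le m}\log(1+\Gamma_k)\le CL_{2^m}\qquad\text{for all }m.\tag{A.7}$$

Fix $m$ and write $L=L_{2^m}$. Let $i\le m$ satisfy $\hat\theta_i\in\Theta$. Let $\theta'$ be either $\theta_*$ or an estimate $\hat\theta_k$ with $i\le k\le m$. Since $V_i\preceq V_k$, Lemma 4.5 gives $|\theta'-\hat\theta_i|_{V_i}^2\le CL$. Proposition 4.2 and Lemma 4.4 then yield

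$$|\nabla_aJ(a_i,\theta')|^2\le L^C\,\Gamma_i\,n_i^{-1/2}.\tag{A.8}$$

*Proof of Theorem 5.1.* By (A.7), at most $CL/x$ batches have $\Gamma_i>e^x$. Taking $\theta'=\theta_*$ in (A.8) proves the first claim.

For the second, take $x=\sqrt m$. For large $m$, some batch in $[m/2,m]$ is not exceptional. The true gradient therefore tends to zero along a subsequence, so any limit of $(a_k)$ is stationary. Since $\delta$ is arbitrary, this holds almost surely. ∎

*Proof of Theorem 5.2.* Choose $m$ with $2^{m-1}\le T<2^m$, so that $L\le2L_T$. For $i\le k\le m$, Assumption 2.3 and (A.8) give

$$|a_i-a_*|^2+|a_i-a_k|^2\le L^C\,\Gamma_i\,n_i^{-1/2}.$$

The polynomial $J(\cdot,\theta_*)$ is stationary at $a_*$, and $|a_k|\le L^C$. Therefore

$$J(a_k,\theta_*)-J(a_*,\theta_*)\le L^C|a_k-a_*|^2\le L^C\,\Gamma_i\,n_i^{-1/2}.\tag{A.9}$$

Let $h=\lceil\sqrt L\rceil$. The first $h$ batches contribute at most $2^hL^C\le e^{C\sqrt L}$ to $R(T)$.

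For $h<k\le m$, (A.7) provides an index $i\in(k-h,k]$ with $\Gamma_i\le e^{C\sqrt L}$. Since $n_i\ge2^{-h}n_k$, (A.9) bounds the regret of batch $k$ by $e^{C\sqrt L}\sqrt{n_k}$. Summing this geometric series proves the theorem. ∎

### A.7 Proofs of Theorem 5.3, Corollary 5.4 and Remark 5.5

*Proof of Theorem 5.3.* Write $L=L_T$. The accumulated perturbation stays in $\mathcal U$, because $\mathcal U$ is convex and contains zero. Thus Lemma 4.5 applies. The matrices $V_k$ remain nondecreasing.

Consider a stage $j$ completed within $T$ episodes. Conditionally on the past, its perturbed initial state has density at most $C(2^j/\varepsilon)^{d_s}\le e^{CL}$. Apply Proposition 4.3 conditionally, with $m=\lceil L\rceil$ and $\ell=CL$, and take a union bound over these stages.

With probability at least $1-\delta$, the conclusions of Lemma 4.5 hold and every completed stage has $\sum\log(1+\Gamma_i)\le CL$. Each completed stage therefore contains a batch with $\Gamma_i\le C$.

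The derivation of (A.9) is unchanged. Using the good batch of stage $j-1$, every episode of stage $j\ge2$ has regret at most $L^C2^{-j/2}$. That stage contributes at most $L^C2^{j/2}$, and the first stage contributes at most $L^C$. Every stage that is reached has $2^j\le4T$, so the total is at most $L^C\sqrt T$. ∎

*Proof of Corollary 5.4.* The planner is locally bounded. As $\theta\to\theta_*$, every limit point of $\pi(\theta)$ minimizes $J(\cdot,\theta_*)$. By uniqueness, $\pi$ is continuous at $\theta_*$.

Let $\Theta$ be the open ball of radius $2r$ about $\theta_*$. For small $r$, the functions $J(\cdot,\theta')$, $\theta'\in\Theta$, are uniformly strongly convex on a ball containing $\pi(\Theta)$. Hence, for $\theta,\theta'\in\Theta$,

$$|\pi(\theta)-\pi(\theta')|\le C|\nabla_aJ(\pi(\theta),\theta')|\le C|\theta-\theta'| .$$

The second inequality uses $\nabla_aJ(\pi(\theta),\theta)=0$. Assumptions 2.2 and 2.3 follow. For the stated $\lambda$, the last bound of Lemma 4.5 keeps all estimates in $\Theta$ up to time $T$. ∎

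*Proof of Remark 5.5.* If $\mathcal H\preceq C\mathcal I$, Proposition 4.2 gives $n(\mathcal H+\mathcal I)\preceq\langle\theta\rangle^C\Gamma V$. Then (A.8) and (A.9) hold with $n_i^{-1}$ in place of $n_i^{-1/2}$. Each batch of Algorithm 1 costs at most $e^{C\sqrt L}$, and each stage of the variant costs at most $L^C$. There are at most $CL$ of either. ∎

### A.8 Proof of Proposition 5.6

The regret of action $a$ is $(a-1)^2/2$. This is at least $1/8$ when $|a|\le1/2$.

**Part 1.** Let $\Sigma_k$ be the sum of the noises in batch $k$. Then

$$b_{k+1}=b_k+n_ka_k^2-a_k\Sigma_k,\qquad |a_k|\le|b_k|,\qquad |b_1|\le\varepsilon .$$

Put $\Pi=\prod_{k<m}(1+n_k+|\Sigma_k|)$. If $\varepsilon\Pi\le1/2$, induction gives $|a_k|\le1/2$ for all $k\le m$. Since $\mathbb E\Pi\le\prod_{k<m}3n_k\le2^{m^2}$, Markov's inequality proves the claim.

**Part 2.** With batches of size one,

$$a_{t+1}=a_t(1+z_t),\qquad z_t=\frac{a_t(1-a_t)-w_t}{V_{t+1}},\qquad V_{t+1}=V_t+a_t^2 .$$

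Let $\sigma$ be the first $t$ with $\sum_{i\le t}|a_i|^{1/2}>1/\lambda$. For $t<\sigma$, we have $|a_t|\le\lambda^{-2}$ and $\lambda\le V_{t+1}\le3\lambda$.

For every real $z$, $|1+z|^{1/2}\le1+z/2-z^2/8+C|z|^3$. Thus, conditionally on the past and for large $\lambda$,

$$\mathbb E_t|1+z_t|^{1/2}\le1-\frac1{72\lambda^2}+\frac C{\lambda^3}\le1-\frac1{100\lambda^2}\qquad\text{on }\{t<\sigma\}.$$

Summing over $t$ gives $\mathbb E\sum_{t\le\sigma}|a_t|^{1/2}\le100\lambda^2\sqrt\varepsilon$. Hence $\Pr(\sigma<\infty)\le100\lambda^3\sqrt\varepsilon$, which is at most $1/2$ for small $\varepsilon$. On $\{\sigma=\infty\}$, all actions satisfy $|a_t|\le1/2$. ∎

## B Lemmas

**Lemma B.1** (Basu, Pollack and Roy [25]). *Partition $\mathbb R^v$ according to the signs, in $\{-,0,+\}$, of $r$ polynomials of degree at most $p$. The cells have, in total, at most*

$$\sum_{j=0}^v\binom rj4^jp(2p-1)^{v-1}\le5^r(2p)^v$$

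*connected components.*

**Lemma B.2** (Carbery and Wright [26]). *There is an absolute constant $C_0$ with the following property. If $P$ is a nonzero polynomial of degree at most $p\ge1$ in any number of independent standard Gaussian variables, then*

$$\Pr\big(|P|\le\alpha\|P\|_2\big)\le C_0\,p\,\alpha^{1/p}\qquad\text{for all }\alpha>0 .$$

**Lemma B.3** (Abbasi-Yadkori, Pál and Szepesvári [27]). *Let $\phi_i\in\mathbb R^d$ be predictable, and let $w_i$ be conditionally standard Gaussian scalars. Put $V_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $t$,*

$$\Big|\sum_{i\le t}\phi_iw_i\Big|^2_{V_t^{-1}}\le\log\det(V_t/\lambda)+2\log(1/\delta).$$
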